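# A Note on the Number of Points That Determine a Covering Number

Claude

*Autonomous unpublished manuscript*

Under a Hölder condition, Pontil showed that the covering number of a ball in a reproducing kernel Hilbert space can be read off from finitely many points, at the price of a small increase of the radius. We determine how far this can be improved in two directions.

First we drop smoothness. Suppose that $N$ disks centered in the ball cover it on every set of $m$ points, and let the radius grow by a factor $1+\epsilon$, with $\epsilon$ small and $N\ge 1/\epsilon$. The covering number in the sup norm is then $N^{\Theta(1/\epsilon)}$ in the worst case, for every $m$ between a fixed power of $N$ and $e^{\sqrt N}$. To bound it by $N$ itself, with an additive increase $\epsilon$ and a kernel bounded by one, $N^{\Theta(N/\epsilon^2)}$ points are sufficient and, for large even $N$, necessary. If the centers are unrestricted, two sharp thresholds appear. For large $N$, the number of points that gives any bound is infinite when the ratio of the radii is below $\sqrt2$, exponential in $N$ strictly between $\sqrt2$ and $2$, and polynomial from $2$ on.

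Second we add smoothness. For balls bounded in $C^s([0,1]^n)$, the best increase of the radius valid at all scales has order $m^{-\min(s,2)/n}$.

## 1. INTRODUCTION

Let $K$ be a continuous positive semi-definite kernel on a compact set $X\subset\mathbb R^n$, let $\mathcal H$ be its reproducing kernel Hilbert space, and let $B$ be the unit ball of $\mathcal H$. We write $K_x=K(x,\cdot)$ and $\kappa=\max_x\sqrt{K(x,x)}$. Hilbert norms are denoted by $|\cdot|$, the norm of $C(X)$ by $\|\cdot\|$, and the maximum norm over a finite set $\mathbf x\subset X$ by $\|\cdot\|_{\mathbf x}$.

Let $\mathcal N(\eta)$ and $\mathcal N_{\mathbf x}(\eta)$ be the least numbers of closed disks of radius $\eta$, centered in $B$, which cover $B$ in $\|\cdot\|$ and in $\|\cdot\|_{\mathbf x}$. We set

$$\mathcal N_m(\eta)=\max_{\#\mathbf x\le m}\mathcal N_{\mathbf x}(\eta).$$

When the centers may be arbitrary continuous functions we write $\mathcal N^*$ and $\mathcal N^*_m$. Error bounds in learning theory are stated with both the continuous numbers [8] and the discrete ones [2,3].

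Pontil [17] compared them. Suppose that $|f(x)-f(t)|\le\Delta(|x-t|)$ for all $f\in B$, with $\Delta$ increasing, and that every point of $X$ is within $\nu$ of $\mathbf x$. Then

$$\mathcal N(\eta+2\Delta(\nu))\le\mathcal N_{\mathbf x}(\eta)\le\mathcal N(\eta).\tag{1}$$

We call the increase of the radius the *shift*. For $\Delta(\nu)=\nu^s$ with $s\le 1$, a well chosen set of $m$ points gives a shift $O(m^{-s/n})$. The effect of higher derivatives is left open in [17].

Smoothness is not needed if one is willing to double the radius. The standard packing argument gives

$$\mathcal N^*_m(\eta)\le N\ \text{ and }\ m\ge N^2\quad\Longrightarrow\quad\mathcal N(2\eta)\le N.\tag{2}$$

Indeed, $N+1$ functions at mutual distances above $2\eta$ would keep this property on $\binom{N+1}2\le N^2$ points. Hence a maximal such family in $B$ has at most $N$ members, and it is a cover.

We ask what remains of (1), without smoothness, when the radius grows by less than a factor 2. Below, $C$, $c$ and $\epsilon_0$ are positive absolute constants.

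**Theorem 1** *(a) Let $0<\epsilon\le1$ and $N\ge2$. For every kernel and every $\eta>0$, if $\mathcal N_m(\eta)\le N$ for some $m\ge CN^6/\epsilon^4$, then*
$$\mathcal N((1+\epsilon)\eta)\le (N/\epsilon)^{C/\epsilon}.$$

*(b) For every $0<\epsilon\le\epsilon_0$ and $N\ge C$ there is a $C^\infty$ kernel on $[0,1]$ such that*
$$\mathcal N_m(1)\le N\ \text{ for all } m\le e^{\sqrt N},\qquad \mathcal N(1+\epsilon)\ge N^{c/\epsilon}.$$

Thus, for $N\ge1/\epsilon$, the logarithm of the covering number is determined up to a factor of order $1/\epsilon$. This order does not improve as $m$ grows from a power of $N$ to $e^{\sqrt N}$. The next theorem says when the loss disappears.

**Theorem 2** *(a) Let $\epsilon>0$ and let $N\ge2$ be an integer. For every kernel and every $\eta>0$, if $\mathcal N_m(\eta)\le N$ for some $m\ge N^{N/\epsilon^2+2}$, then $\mathcal N(\eta+\epsilon\kappa)\le N$.*

*(b) For every $0<\epsilon\le\epsilon_0$ and every even $N\ge C$ there is a $C^\infty$ kernel on $[0,1]$ such that*
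$$\mathcal N_m(1)\le N\ \text{ for all } m\le N^{cN/\epsilon^2},\qquad\mathcal N(1+\epsilon\kappa)>N.$$

Both upper bounds depend on the centers lying in $B$. For unrestricted centers, let $m^*(N,\lambda)$ be the least $m$ for which $\mathcal N^*(\lambda\eta)$ stays bounded over all kernels and radii with $\mathcal N^*_m(\eta)\le N$. We put $m^*=\infty$ if there is no such $m$.

**Theorem 3** *For every $\lambda\ge1$ there is a constant $C_\lambda$ such that the following hold for all integers $N\ge C_\lambda$.*

*(a) If $\lambda<\sqrt2$, then $m^*(N,\lambda)=\infty$.*

*(b) If $\sqrt2<\lambda<2$, then $e^{N/C_\lambda}\le m^*(N,\lambda)\le C_\lambda N^22^N$.*

*(c) If $\lambda\ge2$, then $m^*(N,\lambda)\le N^2$.*

Part (c) is just (2), and is included for comparison.

Since [17], covering numbers of kernel balls have been estimated for particular kernels [19], and through general tools such as duality [5] and sampling inequalities [20]. These tools allow a constant factor in the radius, so they do not reach the range considered here. That range matters in learning theory: Aiyer et al. [2] obtain uniform convergence at the optimal scale by avoiding the factor 2 of the packing argument. They compare $\mathcal N^*_m$ with the fat-shattering dimension. We know of no earlier comparison with the continuous covering number, beyond (2), in which the number of points is independent of the kernel and the domain.

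The closest methods come from dimension-free geometry. The proof of Theorem 2(a) adapts the branching argument of Bădoiu, Har-Peled and Indyk [6] for $k$-center clustering. The dimension-free weak nets of [1,12] have exponents of order $1/\epsilon^2$, which is also what Maurey's sampling argument [16] would give in Theorem 1(a). We use the roundness of $B$ to reach the optimal order $1/\epsilon$.

Section 2 contains the upper bounds of Theorems 1 and 2, and Section 3 the examples. Theorem 3 is proved in Section 4. In Section 5 we return to smooth kernels and find the best shift in (1).

## 2. BOUNDING THE CONTINUOUS COVERING NUMBER BY THE DISCRETE ONE

The values of the functions in $B$ at a suitable point fill $[-\kappa,\kappa]$. Therefore

$$\mathcal N_1^*(\eta)\le N\quad\Longrightarrow\quad\kappa\le N\eta.\tag{3}$$

We also use a standard consequence of symmetrization and contraction [18, Lemmas 26.2, 26.9 and 26.10]. Let $\psi$ be $1/\delta$-Lipschitz, and let $w,w_1,\dots,w_L$ be independent, identically distributed vectors which take finitely many values, all of norm at most $a$. Then, for either choice of sign,

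$$\mathbb E\sup_{|u|\le b}\ \pm\Big(\frac1L\sum_{j=1}^L\psi(\langle u,w_j\rangle)-\mathbb E\,\psi(\langle u,w\rangle)\Big)\le\frac{2ab}{\delta\sqrt L}.\tag{4}$$

The first step is to approximate $B$ by a polytope with few vertices. The use of the minimax theorem follows Alon and Kleitman [4].

**Lemma 1** *Let $N,q$ be positive integers and suppose that $\mathcal N_m(\eta)\le N$ for some $m\ge144N^6q^4$. There is a set $Y\subset B$ with at most $144N^4q^2$ elements such that every $f\in B$ is within $(1+5/q)\eta$ of $\operatorname{conv}Y$ in the norm of $C(X)$.*

**Proof:** Put $\delta=\eta/q$, $\ell=N^2q^2$ and $L=144N^4q^2$. By (3), $\kappa\le Nq\delta$.

Let $D=\operatorname{conv}\{\pm K_x:x\in X\}$. By random sampling, every element of $D$ is within $\kappa/\sqrt\ell\le\delta$ of an average of $\ell$ vectors $\pm K_x$. These averages form a compact subset of $\mathcal H$. Hence there is a finite set $V$ of them such that every element of $D$ is within $2\delta$ of $V$.

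Let $\psi$ equal $1$ on $[-\eta,\infty)$, equal $0$ on $(-\infty,-\eta-\delta]$, and be linear in between. For $v\in V$ and $y\in B$ put
$$\Psi(v,y)=\psi(\langle v,y\rangle-|v|).$$
The argument of $\psi$ is the scalar product of $(v,|v|)$ and $(y,-1)$, whose norms are at most $\sqrt2\kappa$ and $\sqrt2$. So (4) applies whichever variable is sampled, with right hand side $4\kappa/(\delta\sqrt L)\le1/(3N)$.

Draw $v_1,\dots,v_L$ independently from any probability measure $\mu$ on $V$. They involve a set $\mathbf x$ of at most $L\ell\le m$ points, on which $B$ has an $\eta$-cover with $N$ centers. Choose $f_j\in B$ with $\langle f_j,v_j\rangle=|v_j|$. If $\|f_j-y\|_{\mathbf x}\le\eta$, then $\Psi(v_j,y)=1$. Hence some center has this property for at least $L/N$ indices $j$, and (4) gives
$$\sup_{y\in B}\mathbb E_\mu\Psi(v,y)\ge\frac2{3N}.$$

The vectors $(\Psi(v,y))_{v\in V}$, $y\in B$, form a compact subset of $\mathbb R^V$. By the minimax theorem there is a finitely supported probability measure $\mu'$ on $B$ with $\mathbb E_{\mu'}\Psi(v,y)\ge2/(3N)$ for every $v\in V$. By (4) again, some sample $Y$ of size $L$ from $\mu'$ contains, for every $v\in V$, an element $y$ with $\Psi(v,y)>0$. For this element, $|v|-\langle v,y\rangle\le\eta+\delta$.

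Finally let $f\in B$. Since $|f-y|\le2$, the minimax theorem gives
$$\min_{y\in\operatorname{conv}Y}\|f-y\|=\sup_{v\in D}\min_{y\in Y}\langle f-y,v\rangle\le4\delta+\max_{v\in V}\min_{y\in Y}\big(|v|-\langle v,y\rangle\big)\le\eta+5\delta.$$
QED.

An average of $r$ elements of $Y$ approximates a point of $\operatorname{conv}Y$ with error $r^{-1/2}$. The idea of the next lemma is to approximate only half of $f$ and pass the error to the other half. Since the error has mean zero, it increases the norm of that half by only $O(1/r)$. We write $U=\{g\in\mathcal H:\|g\|\le1\}$.

**Lemma 2** *Let $Y\subset B$ be finite, suppose that $B\subset\operatorname{conv}Y+\rho U$, and let $q\ge2$. There is a set $Z\subset(1+1/q)B$ with $\#Z\le(\#Y)^{15q}$ such that*
$$B\subset Z+(1+1/q)\rho\,U+q^{-1}B.$$

**Proof:** Let $Y_r$ be the set of averages of $r$ elements of $Y$, with repetitions allowed. Write $f\in B$ as $\bar y+g$, with $\bar y\in\operatorname{conv}Y$ and $g\in\rho U$. Independent sampling gives a random $y\in Y_r$ with mean $\bar y$ and $\mathbb E|y-\bar y|^2\le1/r$. We have
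$$f=\tfrac12(y+g)+\tfrac12(f+\bar y-y),\qquad\mathbb E|f+\bar y-y|^2\le1+1/r.$$
It follows that
$$B\subset\tfrac12(Y_r+\rho U)+\tfrac12\sqrt{1+1/r}\;B.$$

We iterate this with $r_j=\lceil2q\,2^{-j/4}\rceil$ for $0\le j<J=\lceil2\log_2q\rceil$. With $a_0=1$ and $a_{j+1}=\frac12a_j\sqrt{1+1/r_j}$, we obtain
$$B\subset\sum_{j<J}\frac{a_j}2(Y_{r_j}+\rho U)+a_JB.$$
Here $a_j\le2^{-j/2}$, so $a_J\le1/q$. Moreover,
$$\sum_{j<J}\frac{a_j}2=1-a_J+\sum_{j<J}\Big(a_{j+1}-\frac{a_j}2\Big)\le1+\sum_{j<J}\frac{a_j}{4r_j}\le1+\frac1{8q}\sum_{j\ge0}2^{-j/4}\le1+\frac1q.$$
Since $\sum_jr_j\le J+13q\le15q$, the set $Z=\sum_j\frac{a_j}2Y_{r_j}$ has the required properties. QED.

**Proof of Theorem 1(a):** We may assume that $N$ is an integer. Take $q=\lceil274/\epsilon\rceil$. By (2), $B\subset Z_0+2\eta U$ for a set $Z_0\subset B$ of at most $N$ elements. We apply Lemmas 1 and 2, and cover the remainder $q^{-1}B$ using $q^{-1}Z_0$. This covers $B$ by at most $N(144N^4q^2)^{15q}$ disks of radius $\rho'=(1+9/q)\eta$, with centers in $(1+2/q)B$.

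It remains to move the centers into $B$. Let $z$ be one of them, and suppose that the convex set $F=B\cap(z+\rho'U)$ is not empty.

If $F$ contains a point $g$ with $|g|\le1-1/128$, put $\tau=256/q$ and $z'=(1-\tau)z+\tau g$. Then $|z'|\le1+2/q-\tau/128=1$, and $F$ lies in the disk of radius $(1+\tau)\rho'$ about $z'$.

Otherwise, the midpoint of any $g,g'\in F$ has norm above $1-1/128$, and the parallelogram law gives $|g-g'|\le1/4$. Hence $F\subset g+\frac14Z_0+\frac\eta2U$. So $F$ is a union of at most $N$ sets of diameter at most $\eta$ in $C(X)$, and is covered by $N$ disks of radius $\eta$ centered in $F$.

Since $(1+\tau)\rho'\le(1+274/q)\eta$, we conclude that
$$\mathcal N((1+\epsilon)\eta)\le N^2(144N^4q^2)^{15q}\le(N/\epsilon)^{C/\epsilon}.$$
QED.

**Proof of Theorem 2(a):** Suppose that $\mathcal N(\eta+\epsilon\kappa)>N$. We build a tree whose nodes carry closed convex sets $F_1,\dots,F_N\subset B$. At the root all of them equal $B$. A node is a leaf if one of its sets is empty.

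At any other node, let $z_i$ be the element of least norm in $F_i$. There are $f\in B$ and points $x_1,\dots,x_N$ with $|f(x_i)-z_i(x_i)|>\eta+\epsilon\kappa$ for every $i$. We record these points and give the node $N$ children. In the $i$-th child, $F_i$ is replaced by
$$\{z\in F_i:\ |f(x_i)-z(x_i)|\le\eta\}.$$
Every $z$ in this set satisfies $|z-z_i|>\epsilon$, and hence $|z|^2\ge|z_i|^2+|z-z_i|^2>|z_i|^2+\epsilon^2$. As $\sum_i|z_i|^2\le N$, the nodes which are not leaves have depth at most $N/\epsilon^2$. The set $\mathbf x$ of recorded points therefore has at most $N^{N/\epsilon^2+2}$ elements.

Suppose that $y_1,\dots,y_N\in B$ were the centers of an $\eta$-cover on $\mathbf x$. The root has the property that $y_i\in F_i$ for all $i$. A node with this property is not a leaf, and passes the property to the child $i$ for which $\|f-y_i\|_{\mathbf x}\le\eta$. This gives an infinite branch, which is impossible. So $\mathcal N_{\mathbf x}(\eta)>N$. QED.

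This gives a version of (1) which involves neither smoothness nor dimension.

**Corollary 1** *For every kernel, $\eta>0$ and $m\ge2$, the number $N=\mathcal N_m(\eta)$ satisfies*
$$\mathcal N\Big(\eta+\kappa\sqrt{2N\ln N/\ln m}\Big)\le N\le\mathcal N(\eta).$$

For $N\ge2$ and $m\ge N^4$ this is Theorem 2(a). In the other cases the radius on the left is at least $\kappa$ (use (3) if $N=1$), and one disk suffices.

## 3. KERNELS WITH SMALL DISCRETE COVERING NUMBERS

It is enough to construct examples for the linear kernel on a finite subset $T$ of a Euclidean space. To see this, choose $C^\infty$ functions $\phi_t\ge0$ on $[0,1]$, one for each $t\in T$, with disjoint supports and maximum $1$. Put $\Phi=\sum_t\phi_t\,t$ and $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. Then $B$ consists of the functions $\langle f,\Phi(\cdot)\rangle$ with $|f|\le1$, and their sup norm is $\max_{t\in T}|\langle f,t\rangle|$. A set of $m$ points meets at most $m$ of the supports, so a cover on the corresponding vectors $t$ gives a cover on these points. This holds for both kinds of centers.

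Both examples of this section come from one construction. Fix $\epsilon>0$ and a finite dimensional Euclidean space $E$ with unit ball $B_E$. A *test* consists of a *base* $a\in E$ and a nonempty finite set of pairs $(u,\beta)\in E\times\mathbb R$, where $|a|,|u|,|\beta|\le1/8$. We say that:

- $z$ *passes* the test if $\langle z,u\rangle\ge\beta$ for every pair;
- the test *rejects* $z$ if $\langle z,u\rangle<\beta-|u-a|^2-3\epsilon$ for some pair.

A set passes a test if one of its elements does.

**Lemma 3** *Let $\mathcal A$ be a family of tests such that, for any $M$ points of $B_E$, some test in $\mathcal A$ rejects them all. There is a $C^\infty$ kernel on $[0,1]$ with $\kappa\le8/7$ and the following properties.*

*(i) $\mathcal N(1+\frac87\epsilon)>M$.*

*(ii) If, for any $m$ tests in $\mathcal A$, some set $Z=-Z\subset B_E$ with at most $N$ elements passes them all, then $\mathcal N_m(1)\le N$.*

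**Proof:** Rejection is an open condition and $B_E^M$ is compact, so we may assume that $\mathcal A$ is finite. Take more than $M/\epsilon^2$ copies of each test. Give each copy its own unit vector $\omega$, these vectors being orthogonal to $E$ and to each other. Within a copy write $\hat u=u+\sqrt{1-|u|^2}\,\omega$. Let $T$ consist of the vectors
$$t=\frac{\hat u}{1-\beta},$$
for all copies and all their pairs $(u,\beta)$. Clearly $\kappa\le8/7$.

For (i), take $M$ centers of norm at most $1$, and a test which rejects their projections on $E$. By Bessel's inequality, this test has a copy for which $|\langle z,\omega\rangle|\le\epsilon$ for every center $z$. In that copy consider the unit vector $\hat a$. We have
$$\langle\hat a,\hat u\rangle=1-\tfrac12|\hat a-\hat u|^2\ge1-|a-u|^2.$$
For each center $z$, the pair responsible for its rejection therefore gives
$$\langle\hat a-z,t\rangle>\frac{1-\beta+2\epsilon}{1-\beta}>1+\tfrac87\epsilon.$$
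So $\hat a$ is not covered.

For (ii), let $S\subset T$ have at most $m$ elements, and let $Z$ pass the tests that they come from. Let $|f|\le1$. Among the copies meeting $S$, choose one for which $|\langle f,\omega\rangle|$ is largest. Since $Z=-Z$, we may assume that $\langle f,\omega\rangle\ge0$. Let $z\in Z$ pass the corresponding test. For $t$ in this copy,
$$-1\le-\frac{2|u|}{1-\beta}\le\langle f-z,t\rangle\le\frac{1-\langle z,u\rangle}{1-\beta}\le1.$$
Now let $t\in S$ belong to another copy, with vector $\omega'$, and let $f_E$ be the projection of $f$ on $E$. Then $2\langle f,\omega'\rangle^2+|f_E|^2\le1$, so
$$|\langle f,\hat u\rangle|\le|\langle f,\omega'\rangle|+\tfrac18|f_E|\le\sqrt{\tfrac12+\tfrac1{64}}<\tfrac34.$$
Hence $|\langle f-z,t\rangle|\le(\frac34+\frac18)\cdot\frac87=1$. QED.

In the first example, a random center passes each test with fair probability, although any prescribed $M$ centers are rejected by some test.

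**Proof of Theorem 1(b):** Let $\epsilon\le1/240$, let $M\ge10$ be an integer, and let $E=\mathbb R^d$ with $d=\lceil\epsilon^{-1}\ln M\rceil$. For every unit vector $w$ and all unit vectors $v_1,\dots,v_M$ orthogonal to $w$, put in $\mathcal A$ the test with base $w/10$ and pairs
$$(u_i,\beta)=\big(w/10-\sqrt\epsilon\,v_i,\ 5\epsilon\big),\qquad i=1,\dots,M.$$
It rejects $z$ as soon as $\langle z,u_i\rangle<\epsilon$ for some $i$.

Let $z_1,\dots,z_M\in B_E$. For $w$ uniform on the sphere, the event $|\langle z_i,w\rangle|>2\sqrt\epsilon\,|z_i|$ has probability at most $2e^{-2\epsilon d}\le2/M^2$. Fix a $w$ for which none of these events occurs. Let $v_i$ be the direction of the component of $z_i$ orthogonal to $w$, chosen arbitrarily in $w^\perp$ if $z_i=0$. Then $\langle z_i,v_i\rangle\ge|z_i|/2$, and so $\langle z_i,u_i\rangle\le0$. Thus the hypothesis of Lemma 3 holds.

Next fix a test. Let $g$ be a standard Gaussian vector, let $g'$ be its component orthogonal to $w$, and put $h=120\epsilon\sqrt d$. Note that $h+1\le\sqrt d$. The point $z=g/(2\sqrt d)$ lies in $B_E$ and passes the test whenever
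$$h\le\langle g,w\rangle\le h+1,\qquad|g'|^2\le3d,\qquad\max_i\langle g',v_i\rangle\le2\sqrt{\epsilon d}.$$
The first event is independent of the other two and has probability at least $(2\pi)^{-1/2}e^{-1-h^2}$. The second fails with probability at most $1/3$, and the third with probability at most $Me^{-2\epsilon d}\le1/10$. As $h^2\le C_0\epsilon\ln M$ with $C_0=28800$, all three hold with probability at least $p=M^{-C_0\epsilon}/15$.

Given $m$ tests, take $\lceil p^{-1}\ln(2m)\rceil$ independent copies of $z$ and keep those in $B_E$. With probability at least $1/2$ the resulting set passes all $m$ tests. After adding the opposite points, Lemma 3 yields

$$\mathcal N(1+\epsilon)>M,\qquad\mathcal N_m(1)\le60\,M^{C_0\epsilon}\ln(2m)\quad\text{for every }m.\tag{5}$$

The theorem follows by taking $\epsilon_0\le1/(4C_0)$ and $M=\lfloor N^{1/(4C_0\epsilon)}\rfloor$. QED.

In the second example the centers have to share many coordinates among themselves. Every way of doing so is ruled out by a test, but each test rules out very few of them.

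**Proof of Theorem 2(b):** Let $N=2k$, $r=\lfloor(384\epsilon)^{-2}\rfloor$ and $D=16r$. Let $E$ have an orthonormal basis consisting of vectors $p_i$ and $q_{b,j}$, where $i,j\le k$ and $b\le D$. We call the $N$ vectors $\pm p_i$ *labels*. Choose independent uniform permutations $\pi_1,\dots,\pi_D$ of $\{1,\dots,k\}$, and put
$$z_i=\frac12p_i+\frac1{2\sqrt D}\sum_{b=1}^Dq_{b,\pi_b(i)},\qquad Z=\{\pm z_1,\dots,\pm z_k\}\subset B_E.$$

A finite list of conditions $\langle z,w\rangle\ge\alpha$, with $|w|=1$ and $|\alpha|\le1$, defines a *coarse test*, with base $0$ and pairs $(w/100,\alpha/100)$. A point passes it if it meets all the conditions. For $\epsilon\le10^{-5}$, a point is rejected if it violates one of them by more than $1/50$. The family $\mathcal A$ has tests of three kinds.

*First kind.* For every label $p$, take the coarse test with the conditions $\langle z,p\rangle\ge1/2$ and $\langle z,p'\rangle\le0$ for all labels $p'\ne p$.

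*Second kind.* For every $q=q_{b,j}$, take the test with base $q/8$ and the single pair $(q/8,\,1/(16\sqrt D))$. Since $24\epsilon\le1/(4\sqrt D)$, it rejects every $z$ with $\langle z,q\rangle<1/(4\sqrt D)$.

The set $Z$ always passes the tests of these two kinds.

*Third kind.* Consider any $N$ points of $B_E$ which are not all rejected by one of the tests above. No point escapes rejection by two tests of the first kind. So the points can be indexed by the labels, as $y_p$, in such a way that $\langle y_p,p\rangle\ge0.48$.

Assign each of the $kD$ vectors $q$ to a label $p$ with $\langle y_p,q\rangle\ge1/(4\sqrt D)$. A label receives at most $16D$ vectors. Call it *heavy* if it receives at least $D/4$, and *light* otherwise. The light labels receive at most $kD/2$ vectors in all, so there are at least $k/32$ heavy labels.

For each heavy $p$, choose a set $W_p$ of $D/4$ of its vectors, and form the unit vector $w_p=2D^{-1/2}\sum_{q\in W_p}q$. Then $\langle y_p,w_p\rangle\ge1/8$. Hence all $N$ points are rejected by the coarse test with the conditions

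$$\langle z,w_p\rangle\le1/16\ \ (p\text{ heavy}),\qquad\langle z,p\rangle\le0\ \ (p\text{ light}).\tag{6}$$

We add all such tests to $\mathcal A$. The hypothesis of Lemma 3 now holds with $M=N$.

We estimate the probability that $Z$ does not pass a given test (6). If some $-p_i$ is heavy, then $-z_i$ passes. Otherwise fix $h=\lceil k/32\rceil$ heavy labels $p_i$. The corresponding points $z_i$ satisfy the conditions of the light labels. So $z_i$ can fail only if some $W_p$ contains more than $D/16=r$ of the vectors $q_{b,\pi_b(i)}$.

There are at most $(N2^{4r})^h$ ways to choose, for each of the $h$ indices $i$, a set $W_p$ and $r$ of its elements. Each choice is either impossible or prescribes $rh$ values of the permutations. A permutation takes $l$ prescribed values with probability at most $(k-l)!/k!\le(e/k)^l$. For large $N$ and $r\ge4$, the probability of failure is therefore at most
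$$\big(N(16e/k)^r\big)^h\le N^{-rh/4}\le N^{-rN/256}.$$

Consequently, for any $m<N^{rN/256}$ tests, some outcome of $Z$ passes them all. Lemma 3 completes the proof, because $\kappa\le8/7$. QED.

**Remark 1:** By (5), the discrete covering number can stay below a constant multiple of $M^{C_0\epsilon}\ln(2m)$ all the way up to $M$. By Theorem 2(a), for fixed $\epsilon$ it always grows at least like $\ln m/\ln\ln m$ until it reaches $\mathcal N(\eta+\epsilon\kappa)$. This quantifies the convergence as $m\to\infty$ noted in Remark 1 of [17].

## 4. COVERS WITH UNRESTRICTED CENTERS

Functions in the same disk of radius $\eta$ differ by at most $2\eta$ at every point considered. A cover is thus a coloring, and we can use two facts about chromatic numbers. The first is Erdős's theorem [11] that there are finite graphs whose girth and chromatic number are both arbitrarily large.

The second is the classical argument for shift graphs (see [13]). Let $G$ be a graph with ordered vertices. An *$L$-path* is a path $v_1<\dots<v_L$ in $G$. Two $L$-paths are *consecutive* if they arise from an $(L+1)$-path by deleting its last and its first vertex. A coloring of the $L$-paths is *proper* if consecutive paths have different colors. For $L=1$ this is a proper coloring of $G$. For $L\ge2$:

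> (∗) If the $L$-paths have a proper coloring with $M$ colors, then the $(L-1)$-paths have one with $2^M$ colors.

To prove (∗), give an $(L-1)$-path the set of colors of its extensions by a last vertex. The color of $(v_1,\dots,v_L)$ then belongs to the set of $(v_1,\dots,v_{L-1})$ but not to that of $(v_2,\dots,v_L)$.

**Lemma 4** *Let $L\ge2$ be an integer and $0<\delta<1$. For all $m$ and $M$ there is a $C^\infty$ kernel on $[0,1]$ with*
$$\mathcal N^*(1-1/L)>M,\qquad\mathcal N^*_m(1/\sqrt2+\delta)\le\lceil1/\delta\rceil,\qquad\mathcal N^*_m(1/2+\delta)\le C_{L,\delta}\ln(2m).$$

**Proof:** Let $G$ have girth above $mL$. By (∗), we can take its chromatic number so large that its $L$-paths have no proper coloring with $M$ colors. Let $e_v$ be orthonormal vectors indexed by the vertices, and let $T$ consist of the unit vectors
$$t_P=L^{-1/2}\sum_{i=1}^L(-1)^ie_{v_i},\qquad P=(v_1,\dots,v_L)\text{ an $L$-path}.$$
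For consecutive paths $P$ and $P'$ we have $\langle t_P-t_{P'},t_P\rangle=2-1/L$. So the functions represented by $t_P$ and $t_{P'}$ cannot lie in one disk of radius $1-1/L$. This proves the first inequality.

Any $m$ paths involve a set $W$ of at most $mL$ vertices, on which $G$ is a forest. Color this forest with two colors, and change the sign of $e_v$ on one color class. Each of the $m$ vectors $t_P$ becomes, up to sign, the normalized indicator of an $L$-element set $A\subset W$. It is therefore enough to cover the functions
$$f(A)=L^{-1/2}\sum_{v\in A}f_v,\qquad f\in\mathbb R^W,\ |f|\le1.$$

The values of such a function lie in $[-|f^-|,|f^+|]$, where $f^\pm$ are the positive and negative parts of the vector $f$. This interval has length at most $\sqrt2$, and its midpoint lies in $[-1/2,1/2]$. Constant centers from a $\delta$-net of $[-1/2,1/2]$ give the second inequality.

For the third, round the coordinates of $f$ towards zero to multiples of $\delta/\sqrt L$. This changes each $f(A)$ by at most $\delta$, and leaves at most $Q=\lceil L/\delta^2\rceil$ nonzero coordinates. A random map $W\to\{1,\dots,Q\}$ is injective on a given set of at most $Q$ elements with probability at least $e^{-Q}$. Hence there is a family of at most $C_Q\ln(2mL)$ maps such that each such set is mapped injectively by one of them.

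Choose a map $g$ in this family which is injective on the support of the rounded $f$. Define $a\in\mathbb R^Q$ by $a_{g(v)}=f_v$ for $v$ in the support, the other coordinates being zero. Then $|a|\le1$ and
$$f(A)=L^{-1/2}\sum_{j\in g(A)}\xi_ja_j$$
for some $\xi_j\in\{0,1\}$ depending on $A$. By the Cauchy–Schwarz inequality,
$$\Big|f(A)-\tfrac12L^{-1/2}\sum_{j\in g(A)}a_j\Big|\le\tfrac12L^{-1/2}\sum_{j\in g(A)}|a_j|\le\tfrac12.$$
The center used here depends only on $g$ and $a$, and the number of possible $a$ depends only on $L$ and $\delta$. QED.

**Proof of Theorem 3:** If $\lambda<\sqrt2$, choose $L$ and $\delta$ with $\lambda(1/\sqrt2+\delta)\le1-1/L$. Since $m$ and $M$ are arbitrary in Lemma 4, part (a) follows. If $\lambda<2$, choose them with $\lambda(1/2+\delta)\le1-1/L$. Then $m^*(N,\lambda)>m$ whenever $C_{L,\delta}\ln(2m)\le N$, which is the lower bound in (b).

For the upper bound, write $\lambda=\sqrt2+2\delta$ and scale the kernel so that $\eta=1$. Suppose that $\mathcal N^*_m(1)\le N$, where
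$$m=2^N\big(\lfloor N^2/\delta^2\rfloor+1\big)+1.$$
By (3), $\kappa\le N$. For as long as possible, choose points $x_1,x_2,\dots$ such that $K_{x_j}$ is at distance more than $\rho=\sqrt2+\delta$ from the span of its predecessors.

Suppose that $m$ points are found, and let $e_1,\dots,e_m$ be the orthonormal functions given by the Gram–Schmidt process. Then $e_j(x_j)>\rho$, and $e_k(x_j)=0$ for $k>j$. For each $j$, Bessel's inequality shows that at most $N^2/\delta^2$ indices $i<j$ have $|e_i(x_j)|>\delta$. Greedy coloring of the indices therefore gives a set $J$ with $\#J>2^N$ such that $|e_i(x_j)|\le\delta$ for all $i<j$ in $J$.

The functions $f_{ij}=(e_i-e_j)/\sqrt2$ belong to $B$. For $i<j<k$ in $J$,
$$f_{jk}(x_j)-f_{ij}(x_j)>(2\rho-\delta)/\sqrt2>2.$$
A cover by $N$ disks on these points thus properly colors the $2$-paths of the complete graph on $J$. By (∗), $\#J\le2^N$, a contradiction.

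So the process stops with a subspace $F$ of dimension less than $m$ which is within $\rho$ of every $K_x$. Every $f\in B$ is then within $\rho$, in $C(X)$, of its orthogonal projection on $F$. Taking a $\delta/N$-net of $B\cap F$ in the Hilbert norm gives
$$\mathcal N^*(\lambda)\le\mathcal N(\lambda)\le(1+2N/\delta)^m.$$
QED.

**Remark 2:** The constant centers in Lemma 4 are the device which shows that the ball measure of non-compactness of the embedding $\ell^2\to\ell^\infty$ is at most $1/\sqrt2$ [14]. The choice of points in the last proof is a variant of the greedy rule used in kernel interpolation [9,15].

## 5. KERNELS WITH HIGHER ORDER DERIVATIVES

We say that a kernel on $[0,1]^n$ has *smoothness* $s>0$ if $B$ lies in the unit ball of the Hölder space $C^s([0,1]^n)$. For integer $s$ we mean that the derivatives of order $s-1$ are Lipschitz. The best shift valid at all scales is
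$$\sigma_m(K)=\inf\{\sigma\ge0:\ \mathcal N(\eta+\sigma)\le\mathcal N_m(\eta)\text{ for all }\eta>0\}.$$
This definition lets the points depend on both the kernel and the radius. In this section constants may depend on $n$ and $s$.

**Theorem 4** *The supremum of $\sigma_m(K)$ over the kernels of smoothness $s$ on $[0,1]^n$ is of order $m^{-\min(s,2)/n}$. The upper bound also holds for their restrictions to any compact $X\subset[0,1]^n$, with points that depend neither on the kernel nor on the radius. For $s\ge2$, one trigonometric polynomial kernel gives the lower bound for every $m$.*

**Proof:** *Upper bound.* For $s\le1$ this is (1), so it suffices to treat $1<s\le2$. We use the nearest point construction from the approximation of convex bodies by polytopes [7,10].

Choose a set $G$ of at most $m$ points such that every point of $[-1,2]^n$ is within $h=Cm^{-1/n}$ of $G$. We may assume that $h\le1$, since otherwise the shift $\kappa\le1$ is good enough. Let $\mathbf x$ consist of one nearest point in $X$ for each $g\in G$.

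After division by a constant, every $f\in B$ satisfies $|\nabla f|\le1$ and
$$f(x+w)\ge f(x)+\langle\nabla f(x),w\rangle-|w|^s$$
on the cube. Fix $x\in X$, and put $\Lambda=h^{s-2}\ge1$ and $b=\nabla f(x)/(4\Lambda)$. Take $g\in G$ within $h$ of $x+b$, and let $x+w\in\mathbf x$ be its nearest point. From $|x+w-g|\le|x-g|$ we get
$$|w|^2\le2\langle w,g-x\rangle\le2\langle w,b\rangle+2h|w|.$$
Since $|w|^s\le h^s+\Lambda|w|^2$, it follows that
$$f(x+w)-f(x)\ge\Lambda(|w|^2-4h|w|)-h^s\ge-5h^s.$$
The same applies to $-f$. Hence $\|f\|\le\|f\|_{\mathbf x}+Ch^s|f|$ on $\mathcal H$. As in [17], applying this to the difference between a function and its center gives the shift $2Ch^s$.

*Lower bound $m^{-s/n}$.* Let $M=100(2m+1)$. Take $M$ scaled copies $\phi_j$ of a smooth bump, with disjoint supports of width of order $M^{-1/n}$ and height $\rho=cM^{-s/n}$. For small $c$, the kernel $\sum_j\phi_j(x)\phi_j(t)$ has smoothness $s$.

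A function in $B$ has at most one coefficient above $1/\sqrt2$ in absolute value. So the centers $0$ and $\pm\phi_j/\sqrt2$, for the bumps that meet $\mathbf x$, show that $\mathcal N_m(\rho/\sqrt2)\le2m+1$. On the other hand, for any $2m+1$ centers in $B$ there is an index $j$ at which all their coefficients are at most $1/10$ in absolute value. Then $\phi_j$ is at distance at least $0.9\rho$ from every center. Hence $\sigma_m\ge\rho/6$.

*Lower bound $m^{-2/n}$.* Spherical coordinates give a trigonometric polynomial map $\Phi$ from $[0,1]^n$ onto the unit sphere of $\mathbb R^{n+1}$. Let $K(x,t)=\langle\Phi(x),\Phi(t)\rangle$. A constant multiple of $K$ has smoothness $s$. Here $B$ is the Euclidean ball and $\|f\|=|f|$.

For any $n+1$ centers there is a unit vector orthogonal to the first $n$ which has nonpositive scalar product with the last. It is at distance at least $1$ from all of them. So $\mathcal N(\eta)\ge n+2$ for every $\eta<1$.

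Now let $\#\mathbf x\le m$. By a volume estimate on the sphere, there is a unit vector $p$ such that every $\Phi(x)$, $x\in\mathbf x$, is at distance at least $h=cm^{-1/n}$ from the line $\mathbb Rp$. Let $w_0,\dots,w_n$ be the vertices of a regular simplex inscribed in the unit sphere of $p^\perp$. We use the centers $\tau w_i$, with $\tau=h/(4n+4)$.

Write $f\in B$ as $\alpha p+y$ with $y\perp p$, and choose $i$ with $\langle y,w_i\rangle\ge|y|/n$. If $|y|\ge n\tau$, then $|f-\tau w_i|^2\le1-\tau^2$. Otherwise $|y-\tau w_i|\le h/4$. In that case, for $\Phi(x)$ at distance $\xi\ge h$ from $\mathbb Rp$,
$$|\langle f-\tau w_i,\Phi(x)\rangle|\le\sqrt{1-\xi^2}+h\xi/4\le1-h^2/4.$$
Thus $\mathcal N_m(1-\tau^2/2)\le n+1$, and $\sigma_m\ge\tau^2/2$. QED.

### 5.1. Consequences for sample complexity

Suppose that $\ln\mathcal N(\eta)$ grows like $\eta^{-q}$. In [17], the sample complexity bounds based on $\mathcal N$ and on $\mathcal N_m$ are matched by asking for a shift $O(\eta)$ at the sample size $m\approx\eta^{-(2+q)}$. For twice differentiable kernels this gives the condition $n\le2+q$.

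Theorem 4 extends the condition to $n\le\min(s,2)(2+q)$. It also shows that further smoothness cannot improve a shift which is uniform in $\eta$. The lower bound says nothing about shifts that depend on $\eta$. If a constant factor in the radius is allowed, sampling inequalities [20] do exploit all derivatives.

Without a bound on the smoothness, no comparison at nearly equal radii is possible at such sample sizes. If we let the number of bumps in the proof of Theorem 4 tend to infinity, then $\mathcal N_m(\rho/\sqrt2)\le2m+1$ while $\mathcal N(0.8\rho)$ is unbounded. So at least $(N-1)/2$ points are needed before $\mathcal N_m\le N$ gives any bound, and the polynomial in Theorem 1(a) cannot be replaced by a power of $\ln N$.

We leave open the value $\lambda=\sqrt2$ in Theorem 3. We also do not know the smallest ratio of radii at which polynomially many points bound $\mathcal N$ by $N$ itself. By Theorem 1(b) and (2), it lies between $1+\epsilon_0$ and $2$.
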